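\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sr}{\mathrm{sr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\epsilon}
\title{The cost of multiplying shared secrets:\\ an exponential separation and a sharp boundary for halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear secret sharing scheme is \emph{strongly multiplicative} if, after any unqualified set of players is removed, the others can locally convert their shares of two secrets into additive shares of the product. This property underlies error-free secure computation. It is attainable exactly when no three unqualified sets cover the players (the $Q_3$ condition). Cramer, Damg{\aa}rd and Maurer (2000) left open whether it is always attainable at polynomial cost over ordinary linear sharing.

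Our main result is that it is not. We construct a $Q_3$ monotone polynomial threshold function of constant degree that has a linear scheme with $O(1)$ field elements per player, while every strongly multiplicative scheme for it has size $2^{\Omega(n)}$, over every field.

For linear threshold functions we locate the boundary of efficient multiplication. If unqualified sets hold less than a third of the total weight, there is a strongly multiplicative scheme of size $\mathrm{poly}(n)$, however large the weights are. This gives perfectly secure weighted multiparty computation at polynomial cost. If unqualified sets may hold exactly a third, the statement fails even for $Q_3$ functions, unless the polynomial hierarchy collapses.

The two main ingredients are (1) a three-party version of Razborov's rank method, based on the slice rank of matrix multiplication, and (2) an algebraic identity that reduces one inequality with huge weights to inequalities with small weights.
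\end{abstract}

\section{Introduction}

\subsection{Background and motivation.}

We identify a set $U\subseteq[n]$ of players with its indicator vector. A \emph{monotone linear threshold function} (LTF) is given by nonnegative integers $w_1,\dots,w_n,\theta$, and has $f(U)=1$ if and only if $w(U)=\sum_{i\in U}w_i>\theta$. We write $W=w([n])$. Replacing the linear form by a polynomial of degree $d$ gives a degree-$d$ \emph{polynomial threshold function} (PTF).

An LTF may need weights $2^{\Omega(n\log n)}$ \cite{Has}. De, Diakonikolas, Feldman and Servedio \cite{DDFS} proved, through a robust form of Chow's theorem, that weights $\sqrt n\,(1/\eps)^{O(\log^2(1/\eps))}$ suffice if one may err on an $\eps$ fraction of inputs. Secret sharing is a setting where weights are a direct cost. There the sets with $f(U)=1$ are \emph{qualified} and must recover a secret, and the other sets must learn nothing. Shamir's scheme \cite{Sha} gives player $i$ a share of $w_i$ field elements. Farr\`as and Guiot \cite{FG24} used Chow parameters to obtain short shares for an approximation of $f$.

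This paper concerns the exact function $f$, and a second feature of Shamir's scheme: it lets the players multiply. A scheme is \emph{$k$-multiplicative} if the product of $k$ secrets is a sum of $k$-linear forms, each in the shares of one player. It is \emph{strongly multiplicative} if it remains $2$-multiplicative when any unqualified set is removed. (Formal definitions are in Section~\ref{sec:prelim}.) Call $f$ a \emph{$Q_k$ function} if no $k$ unqualified sets cover $[n]$ \cite{HM}. If size is ignored, $k$-multiplicative schemes exist exactly for $Q_k$ functions \cite{BIW}, and strongly multiplicative schemes exactly for $Q_3$ functions \cite{CDM}.

\begin{quote}
{\bf The Strong Multiplication Problem:} If a $Q_3$ function has a linear scheme of size $s$, does it have a strongly multiplicative scheme of size $\mathrm{poly}(n,s)$? Which threshold functions have such a scheme of polynomial size?
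\end{quote}

\noindent{\bf Motivation and prior work.}
Cramer, Damg{\aa}rd and Maurer \cite{CDM}, generalizing \cite{BGW}, showed that a strongly multiplicative scheme yields perfectly secure computation against an active adversary. They also showed that a scheme for a $Q_2$ function can be made $2$-multiplicative by doubling its size, and left the analogue for strong multiplication open. The question was pursued in \cite{CDG,ZLC}. To our knowledge no superpolynomial separation was known.

For LTFs with arbitrary weights, the best published bound we know for perfect secret sharing, even without multiplication, is $n^{O(\log n)}$, due to Beimel and Weinreb \cite{BW}; see also \cite{FG25}. Weight-independent protocols that rely on cryptographic primitives are studied in \cite{GSW}.

\subsection{Our results.}

Our main result answers the first question negatively and unconditionally.

\begin{theorem}[Main]\label{thm:main}
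For infinitely many $n$ there is a monotone $Q_3$ function $f$ on $n$ players, which is a PTF of constant degree, such that over every finite field:
\begin{enumerate}
\item $f$ has a linear scheme in which each share consists of $O(1)$ field elements;
\item every strongly multiplicative scheme for $f$ has size $2^{\Omega(n)}$.
\end{enumerate}
The implied constants do not depend on the field.
\end{theorem}

Replicated sharing gives every $Q_3$ function a strongly multiplicative scheme of size at most $n2^n$. The separation is therefore optimal up to the constant in the exponent.

For an LTF with $k\theta<W$, the $Q_k$ property follows by adding $k$ inequalities. We show that such functions admit efficient multiplication.

\begin{theorem}[Halfspaces below the boundary]\label{thm:upper}
Fix $k\ge1$ and a finite field. Every monotone LTF with $k\theta<W$ has a $k$-multiplicative scheme of size $n^{O(k)}$, computable from $(w,\theta)$ in polynomial time. For $k=3$ the scheme is strongly multiplicative.
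\end{theorem}

An LTF with positive weights and $3\theta=W$ is still $Q_3$ if its weights cannot be split into three parts of equal sum. Theorem~\ref{thm:upper} does not extend to this case, under a standard assumption.

\begin{theorem}[Halfspaces on the boundary]\label{thm:boundary}
Suppose that every $Q_3$ monotone LTF with $3\theta=W$ has a strongly multiplicative scheme, over some finite field, whose shares have $\mathrm{poly}(n)$ bits. Then $\mathsf{coNP}\subseteq\mathsf{MA}$, and the polynomial hierarchy collapses.
\end{theorem}

\noindent{\bf Techniques.}
All three theorems concern the multiparty Karchmer--Wigderson game of Kozachinskiy and Podolskii \cite{KP}. In this game each of $k$ \emph{parties} holds an unqualified set, and together they look for a player outside all of their sets. Theorems~\ref{thm:main} and~\ref{thm:upper} come from a lower bound and an upper bound for an algebraic version of the game. Theorem~\ref{thm:boundary} turns a small scheme into a proof of unsatisfiability, using the ``MPC in the head'' idea of \cite{IKOS}.

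\subsection{The main structural result.}

\begin{definition}
A \emph{tiling of size $S$} for $f$ over a field $\F$ is an identity
\[
1=\sum_{t=1}^S h_{t,1}(U_1)\,h_{t,2}(U_2)\,h_{t,3}(U_3),
\]
valid for all unqualified $U_1,U_2,U_3$. The functions $h_{t,j}$ take values in $\F$, and each term has a \emph{label} $i_t\in[n]$ such that $h_{t,j}(U)=0$ whenever $i_t\in U$.
\end{definition}

\begin{theorem}[Main Structural Result]\label{thm:struct}
For infinitely many $n$ there is a $Q_3$ function $f$ on $n$ players with the following properties. Its minimal qualified sets have size $O(1)$. It has a monotone formula that reads each variable $O(1)$ times. Over every field, each tiling for $f$ has size $2^{\Omega(n)}$.
\end{theorem}

\noindent{\bf Discussion.}
Two-party tilings characterize ordinary linear schemes, or equivalently monotone span programs \cite{Gal}. Pitassi and Robere \cite{PR} proved exponential lower bounds for them by applying Razborov's rank method \cite{Raz} to a polynomial composed with gadgets. This is the closest earlier work, and Lemma~\ref{lem:gap} below is their duality between Nullstellensatz degree and algebraic gaps. The use of equality gadgets follows \cite{dR}, and the encoding of violated constraints as variables follows \cite{GP}. Here, however, the function must be \emph{easy} for span programs. The new steps are a way of distributing the gadgets among three parties that keeps $f$ easy, and the use of slice rank in place of matrix rank.

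\subsection{The algorithmic component.}

\begin{theorem}[Main Algorithmic Result]\label{thm:alg}
Let $n\ge2$, and let $w_1,\dots,w_n,\theta_1,\dots,\theta_k$ be nonnegative integers with $\sum_j\theta_j<W<n^m$. Let $|\F|>\max(m,n)$. With $(mn)^{O(k)}$ field and bit operations one can compute $S\le(mn)^{O(k)}$, labels $i_1,\dots,i_S\in[n]$, and bases of subspaces $L_1,\dots,L_k\subseteq\F^{1+S}$ such that:
\begin{enumerate}
\item[(a)] $\prod_j c^j_0=\sum_{t=1}^S\prod_j c^j_t$ for all $c^1\in L_1,\dots,c^k\in L_k$;
\item[(b)] if $w(U)\le\theta_j$, then some $c\in L_j$ has $c_0=1$ and $c_t=0$ for all $t$ with $i_t\in U$.
\end{enumerate}
\end{theorem}

\noindent{\bf Discussion.}
As in \cite{BW}, we split the weights into digits and keep track of carries. Where \cite{DDFS} replaces an LTF by one approximating inequality of low weight, we use many inequalities of low weight and make no error.

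\medskip\noindent{\bf Organization.}
Section~\ref{sec:prelim} collects definitions and cited facts. Section~\ref{sec:overview} outlines the proof of Theorem~\ref{thm:struct}, and Section~\ref{sec:struct} gives it. Section~\ref{sec:alg} proves Theorem~\ref{thm:alg}. Section~\ref{sec:main} proves Theorems~\ref{thm:main}--\ref{thm:boundary}. Applications and open problems follow.

\section{Mathematical Preliminaries}\label{sec:prelim}

We write $[E]$ for the indicator of an event $E$. When party $j$ holds an input $\xi_j$, a \emph{product function} is a function of the form $\prod_j h_j(\xi_j)$, and a \emph{box} is a product of sets of inputs.

\subsection{Linear secret sharing.}

A \emph{linear scheme} over a finite field $\F$ is a subspace $L\subseteq\F\oplus V_1\oplus\dots\oplus V_n$ whose projection on the first summand is onto. To share a secret, choose a uniform $c\in L$ with $c_0$ equal to the secret, and give $c_i\in V_i$ to player $i$. The \emph{size} is $\sum_i\dim V_i$.

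A \emph{witness} for $U$ is a vector $c\in L$ with $c_0=1$ and $c_i=0$ for all $i\in U$. If $U$ has a witness, its shares are independent of the secret. Otherwise they determine the secret linearly. Accordingly, $L$ is a scheme \emph{for $f$} if the sets that have witnesses are exactly the unqualified sets. A monotone formula for $f$ gives a scheme in which player $i$ receives one field element for each occurrence of the $i$th variable \cite{BL}.

The scheme is \emph{$k$-multiplicative} if there are $k$-linear forms $\mu_i$ on $V_i$ with
\begin{equation}\label{eq:mult}
c^1_0\cdots c^k_0=\sum_{i=1}^n\mu_i(c^1_i,\dots,c^k_i)\qquad\text{for all }c^1,\dots,c^k\in L.
\end{equation}
Call $U$ \emph{removable} if it has a witness and (\ref{eq:mult}) holds for $k=2$ with some forms that are zero for all $i\in U$. A scheme for $f$ is \emph{strongly multiplicative} if every unqualified set is removable. A $3$-multiplicative scheme has this property \cite{ZLC}: substitute a witness for $U$ as $c^3$.

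\subsection{Useful facts about slice rank.}

A \emph{slice} is a function on $\Omega_1\times\Omega_2\times\Omega_3$ that is the product of a function of one argument and a function of the other two. The \emph{slice rank} $\sr(T)$ is the least number of slices that sum to $T$ \cite{Tao}. It is subadditive. It does not increase when $T$ is multiplied pointwise by a product function, or when a linear map is applied in one argument, since both operations take slices to slices.

\begin{fact}[\cite{BCC}]\label{fact:mm}
Over any field, the coefficient tensor of the trilinear form $\tr(XYZ)$ on $R\times R$ matrices has slice rank at least $R^2$.
\end{fact}
\begin{proof}
If there are $s_1,s_2,s_3$ slices of the three types, the form vanishes on a product of subspaces of codimensions at most $s_1,s_2,s_3$. A space of $R\times R$ matrices, all of rank at most $\rho$, has dimension at most $\rho R$ \cite{Mes}. So the first subspace contains an $X$ with $R\cdot\mathrm{rank}(X)\ge R^2-s_1$. The bilinear form $(Y,Z)\mapsto\tr(XYZ)$ has rank $R\cdot\mathrm{rank}(X)$. It vanishes on the product of the other two subspaces, so its rank is at most $s_2+s_3$.
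\end{proof}

\subsection{Hard formulas and weight reduction.}

The next statement follows from the polynomial calculus lower bound of Alekhnovich and Razborov for expanding formulas, applied to a random $3$-CNF.

\begin{fact}[\cite{AR}]\label{fact:ns}
There is $\delta>0$ such that for all large $M$ there is an unsatisfiable $3$-CNF $\Phi$, with $M$ variables and $O(M)$ clauses, that has the following property. Over no field is there an identity $1=\sum_C h_C\cdot[C\text{ is false}]$ on $\{0,1\}^M$, summed over the clauses, in which all the polynomials $h_C$ have degree at most $\delta M$.
\end{fact}

\begin{fact}[\cite{FT}]\label{fact:ft}
Given $v\in\mathbb{Q}^d$ and a positive integer $B$, one can find in polynomial time $\bar v\in\Z^d$ with $\|\bar v\|_\infty\le2^{4d^3}B^{d(d+2)}$ such that $v\cdot b$ and $\bar v\cdot b$ have the same sign ($+$, $-$ or $0$) for all $b\in\Z^d$ with $\|b\|_1<B$.
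\end{fact}

\section{Proof overview of the main structural result}\label{sec:overview}

Merging two of the three parties always makes the game easy. By $Q_3$, the complement of $U_2\cup U_3$ is qualified, and a small monotone formula for $f$ then locates one of its members outside $U_1$. Thus no reduction to a fixed two-party partition can work.

We start with a hard unsatisfiable formula and give its variables three colors. A variable of color $j$ is the value of a gadget shared by the two parties other than $j$. We arrange that deleting any one color breaks the formula into pieces of constant size. Each party then sees only independent small pieces, which is why $f$ is easy.

For the lower bound, we take a polynomial of full degree $N$ that loses $\Omega(N)$ in degree whenever a constraint is violated, and compose it with gadgets of rank $r$. Its top monomial becomes a matrix multiplication tensor, of slice rank $r^{2N/3}$. A monomial of degree $D$ has slice rank at most $r^{2D/3}$, because some party sees at most two thirds of its variables. That party depends on the monomial, and slice rank allows us to choose it separately each time.

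\section{Proof of Theorem~\ref{thm:struct}}\label{sec:struct}

\subsection{The construction.}

Take $\Phi$ from Fact~\ref{fact:ns}, and put $d=\lfloor\delta M\rfloor$. Replace each occurrence of a variable by a fresh copy of color $1$. Order the copies of each original variable. Join consecutive copies $y,y'$ by four equality constraints
\[
y=v_1,\qquad v_1=v_2,\qquad v_2=v_3,\qquad v_3=y',
\]
where $v_j$ is a new variable of color $j$. Finally, add unconstrained variables until the three color classes have equal size. The resulting system $\Psi$ of clauses and equalities is unsatisfiable. It has $N=\Theta(M)$ variables and $O(M)$ constraints. Fix an integer constant $r$ with $r\ge8^{N/d}$ for all large $M$.

Party $j$ \emph{sees} the variables whose color is not $j$. Connect two constraints if they share a variable seen by $j$, and call the connected components \emph{$j$-components}. Each path of equalities is cut at $v_j$. Hence a $j$-component contains at most one clause, and at most three equalities from each of at most six paths. In particular it has constant size.

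Let $\Sigma=\{0,1,\dots,r\}$ and $g(a,b)=[a=b\ne0]$. An \emph{input} $\xi_j$ of party $j$ assigns a symbol of $\Sigma$ to each variable that $j$ sees. A triple $\xi=(\xi_1,\xi_2,\xi_3)$ defines $z(\xi)\in\{0,1\}^N$: the value of a variable is $g$ applied to its two symbols.

The players are three \emph{flags} $\pi_1,\pi_2,\pi_3$ and certain pairs $(C,\alpha)$. Here $C$ is a constraint, and $\alpha$ specifies both symbols of every variable of $C$, in such a way that the resulting values violate $C$. All such pairs are included. There are at most $(r+1)^6$ per constraint, so $n=\Theta(N)$. The player $(C,\alpha)$ \emph{agrees} with an input or partial input of party $j$ if that input contains all the symbols that $\alpha$ specifies for party $j$. Define
\begin{equation}\label{eq:f}
f(x)=\bigvee_{j<j'}(x_{\pi_j}\wedge x_{\pi_{j'}})\ \vee\ \bigvee_{j=1}^3\Big(x_{\pi_j}\wedge\bigvee_{K}\bigwedge_{\beta}\bigvee_{(C,\alpha)}x_{(C,\alpha)}\Big).
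\end{equation}
In this formula $K$ ranges over the $j$-components, $\beta$ ranges over the assignments of symbols to the variables of $K$ seen by $j$, and $(C,\alpha)$ ranges over the players with $C\in K$ that agree with $\beta$. An empty disjunction is false.

Components have constant size, so each $K$ has $O(1)$ assignments $\beta$. Thus (\ref{eq:f}) reads each variable $O(1)$ times, and minimal qualified sets have size $O(1)$.

\begin{claim}\label{clm:q3}
The function $f$ is $Q_3$. For every input $\xi_j$, the following set is unqualified:
\[
U_j(\xi_j)=\{\pi_j\}\cup\{(C,\alpha):(C,\alpha)\text{ does not agree with }\xi_j\}.
\]
\end{claim}
\begin{proof}
For the second statement, take $\beta$ in (\ref{eq:f}) to be the restriction of $\xi_j$ to $K$.

For the first, suppose that unqualified sets $U_1,U_2,U_3$ cover all players. Each contains at most one flag, so we may assume $\pi_j\in U_j$. For each $j$-component $K$ there is then an assignment $\beta_K$ such that no player $(C,\alpha)\in U_j$ with $C\in K$ agrees with $\beta_K$. Distinct $j$-components share no variable seen by $j$, so the $\beta_K$ extend to one input $\xi_j$. No pair in $U_j$ agrees with $\xi_j$.

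Now $z(\xi)$ violates some constraint $C$. Let $\alpha$ be the restriction of $\xi$ to the variables of $C$. The player $(C,\alpha)$ agrees with all three inputs, so it is not covered. This is a contradiction.
\end{proof}

\subsection{A polynomial with a degree gap.}

Fix any field $\F$. A \emph{violation} is an assignment $\rho$ to the variables of one constraint of $\Psi$ that violates it.

\begin{lemma}\label{lem:gap}
There is a multilinear polynomial $p(z)$ over $\F$ in which $\prod_{v=1}^N z_v$ has coefficient $1$, such that for each violation $\rho$ all monomials of $p|_\rho$ have degree less than $N-d$.
\end{lemma}
\begin{proof}
Consider the span of the functions $h\cdot[z\text{ extends }\rho]$ on $\{0,1\}^N$, where $\rho$ is a violation and $\deg h\le d$. It does not contain $1$. Otherwise we could replace each copy and path variable by its original variable, and each padding variable by $0$. The terms of the equalities would vanish, and the rest would contradict Fact~\ref{fact:ns}.

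By linear algebra there is $\nu:\{0,1\}^N\to\F$ that is orthogonal to this span and has $\sum_z\nu(z)=1$. Let $p$ be the multilinear polynomial with values $p(z)=(-1)^{N-|z|}\nu(z)$. The top coefficient of a multilinear polynomial $q$ in $N'$ variables is $\sum_z(-1)^{N'-|z|}q(z)$. Hence the top coefficient of $p$ is $1$.

Let $\rho$ be a violation that leaves $N'$ variables free, and let $h$ have degree at most $d$ in those variables. The top coefficient of the multilinearization of $h\cdot p|_\rho$ is
\[
\pm\sum_{z\text{ extends }\rho}\nu(z)h(z)=0.
\]
Suppose that a monomial of maximum degree in $p|_\rho$ has variable set $A$ with $|A|\ge N'-d$. Take $h$ to be the product of the free variables outside $A$. The top coefficient of $h\cdot p|_\rho$ is the sum of the coefficients of the monomials containing $A$. This is the nonzero coefficient of $A$ itself, a contradiction.
\end{proof}

\subsection{The slice rank argument.}

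Let $T(\xi_1,\xi_2,\xi_3)=p(z(\xi))$.

\begin{claim}\label{clm:high}
$\sr(T)\ge r^{2N/3}$.
\end{claim}
\begin{proof}
For each variable $v$, call its two symbols $a_v$ and $b_v$. Apply the operation $F\mapsto F-F|_{a_v=0}$, and restrict $a_v,b_v$ to $\{1,\dots,r\}$. Each step is a linear map in the argument of one party. Monomials of $p$ that omit $z_v$ are annihilated, and $g(a_v,b_v)$ becomes $[a_v=b_v]$.

After all variables are processed, what remains is $\prod_v[a_v=b_v]$. Group the symbols by color. Each party now holds two indices from a set of size $R=r^{N/3}$, and each pair of parties must agree on one index. This is the coefficient tensor of $\tr(XYZ)$, so Fact~\ref{fact:mm} applies.
\end{proof}

\begin{claim}\label{clm:low}
For each violation $\rho$, the function $T_\rho(\xi)=p|_\rho(z(\xi))$ has $\sr(T_\rho)\le2^Nr^{2(N-d)/3}$.
\end{claim}
\begin{proof}
Consider a monomial of $p|_\rho$ with variable set $A$. Choose a color $j$ taken by at least a third of $A$. The factors of color $j$ do not depend on $\xi_j$. Each other factor has the form
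\[
z_v(\xi)=\sum_{a=1}^r[\xi_j(v)=a]\,[\xi_{j'}(v)=a]
\]
for some $j'\ne j$. Expanding writes the monomial as a sum of at most $r^{2|A|/3}$ slices. There are at most $2^N$ monomials, and $|A|<N-d$ by Lemma~\ref{lem:gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
Only the bound on tilings remains. Take a tiling of size $S$ and substitute the sets $U_j(\xi_j)$ of Claim~\ref{clm:q3}. This gives $1=\sum_tR_t(\xi)$ with product functions $R_t$. If the label of $R_t$ is a flag, then $R_t=0$.

Suppose the label is $(C,\alpha)$, and let $\rho$ be the violation that $\alpha$ defines. Wherever $R_t(\xi)\neq0$, all three inputs agree with $(C,\alpha)$, so $z(\xi)$ extends $\rho$. Hence $TR_t=T_\rho R_t$. Since $T=\sum_tTR_t$, Claims~\ref{clm:high} and~\ref{clm:low} give
\[
r^{2N/3}\le\sum_t\sr(TR_t)\le S\cdot2^Nr^{2(N-d)/3}.
\]
Therefore $S\ge r^{2d/3}2^{-N}\ge2^N=2^{\Omega(n)}$.
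\end{proof}

\section{The Algorithm and its Analysis}\label{sec:alg}

\subsection{Algorithm and proof overview.}

Write the weights in base $n$. Party $j$ certifies $w(U_j)\le\theta_j$ by a sequence of carries. From the carries alone, a telescoping sum and one interpolation single out a column in which the digits held by the parties add up to less than the column total. Digits are small, so a second interpolation singles out a player whom no party holds. Both interpolations use the following version of Shamir's scheme with multiplicities.

\begin{lemma}\label{lem:interp}
Let $\lambda_1,\dots,\lambda_q\in\F$ be distinct and nonzero, and let $H_1,\dots,H_q\ge0$ be integers. For $a\in\Z_{\ge0}^q$ put $P_a(X)=\prod_t(1-X/\lambda_t)^{a_t}$, and let $\tau_{t,b}(a)$ be the coefficient of $Y^b$ in $P_a(\lambda_t+Y)$. Then $\tau_{t,b}(a)=0$ for $b<a_t$. Moreover, there are constants $\kappa_{t,b}$ such that whenever $\sum_{j,t}a^j_t<\sum_tH_t$,
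\begin{equation}\label{eq:interp}
1=\sum_{t=1}^q\ \sum_{b_1+\dots+b_k<H_t}\kappa_{t,b_1+\dots+b_k}\prod_{j=1}^k\tau_{t,b_j}(a^j).
\end{equation}
\end{lemma}
\begin{proof}
The first statement holds because $\lambda_t$ is a root of $P_a$ of multiplicity $a_t$. A polynomial $P$ of degree less than $\sum_tH_t$ is determined by its first $H_t$ Taylor coefficients at each $\lambda_t$. So $P(0)$ is a fixed linear combination of them, with coefficients $\kappa_{t,b}$ that can be found by Gaussian elimination. Apply this to $P=\prod_jP_{a^j}$, for which $P(0)=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}.}

{\bf Carries.} Write $w_i=\sum_{\ell=1}^m w_{i,\ell}\,n^{m-\ell}$ and $\theta_j=\sum_{\ell=1}^m\theta_{j,\ell}\,n^{m-\ell}$, with digits in $\{0,\dots,n-1\}$. Let $\Omega_j$ be the set of words $(x_1,s_1,\dots,x_m,s_m)$, with $x_\ell\in\{0,1\}^n$ and $s_\ell\in\{0,\dots,n\}$, such that $s_m=0$ and, putting $s_0=0$,
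\begin{equation}\label{eq:carry}
\sum_iw_{i,\ell}\,x_{\ell,i}+s_\ell\le\theta_{j,\ell}+ns_{\ell-1}\qquad(1\le\ell\le m).
\end{equation}
If $w(U)\le\theta_j$, then $\Omega_j$ contains a word in which every $x_\ell$ is the indicator of $U$. To see this, add the numbers $w_i$ for $i\in U$ and the number $\theta_j-w(U)$ in base $n$. Let $s_\ell$ be the carry into column $\ell$. There are at most $n+1$ summands, so $s_\ell\le n$.

Give each party $j$ a word of $\Omega_j$, marked by a superscript $j$. For $0\le\ell\le m$ define
\[
\gamma_\ell=\sum_i\Big\lfloor\frac{w_i}{n^{m-\ell}}\Big\rfloor-\sum_j\Big\lfloor\frac{\theta_j}{n^{m-\ell}}\Big\rfloor,\qquad e_\ell=\gamma_\ell+\sum_js^j_\ell .
\]
Since $\sum_j\theta_j<W$, we have $e_\ell\ge\gamma_\ell>-n$ and $e_m=\gamma_m>0$. Also $e_0=0$. Summing (\ref{eq:carry}) over the parties gives
\[
e_\ell-ne_{\ell-1}\le\sum_iw_{i,\ell}-\sum_{j,i}w_{i,\ell}\,x^j_{\ell,i}.
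\]
Call column $\ell$ \emph{deficient} if the right side is positive. We obtain two sufficient conditions:
\begin{enumerate}
\item[(i)] if $e_{\ell-1}=0<e_\ell$, then column $\ell$ is deficient;
\item[(ii)] if $e_t<0$, then $t<m$ and column $t+1$ is deficient.
\end{enumerate}

\medskip\noindent{\bf Finding a deficient column.} Let $G_\ell=e_1+\dots+e_\ell$, so that $G_0=0$. Telescoping the indicators $[G_\ell=0]$ gives
\begin{equation}\label{eq:tele}
1=[G_m=0]+\sum_{\ell=1}^m\big([G_{\ell-1}=0\ne G_\ell]-[G_{\ell-1}\ne0=G_\ell]\big).
\end{equation}
Give the first event the index $\ell=m$. An event of index $\ell$ is determined by the $3k$ numbers $s^j_{\ell-1}$, $s^j_\ell$ and $\sum_{t\le\ell}s^j_t$. Fixing these numbers partitions the event into $(mn)^{O(k)}$ boxes. On each box, $e_{\ell-1}$, $e_\ell$ and $G_\ell$ are constant.

We claim that on each box either the hypothesis of (i) holds, or there is a fixed $I\subseteq[m]$ with $\sum_{t\in I}e_t<0$. There are three cases.
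\begin{itemize}
\item If $G_m=0$, then $G_{m-1}=-e_m<0$.
\item If $G_{\ell-1}\ne0=G_\ell$, then one of $G_{\ell-1}$ and $e_\ell$ is negative.
\item Suppose $G_{\ell-1}=0\ne G_\ell$. If $e_{\ell-1}\ne0$, then $\ell\ge2$ and one of $G_{\ell-2}$ and $e_{\ell-1}$ is negative. If $e_{\ell-1}=0$, then either $e_\ell<0$ or (i) applies.
\end{itemize}

For a box with such a set $I$, multiply its indicator by (\ref{eq:interp}), using nodes indexed by $t\in I$ and
\[
H_t=\max(0,-\gamma_t)<n,\qquad a^j_t=s^j_t.
\]
The hypothesis of Lemma~\ref{lem:interp} holds on the box. Wherever a term with index $t$ is nonzero, we have $\sum_js^j_t\le\sum_jb_j<H_t$. This forces $H_t=-\gamma_t$ and $e_t<0$, so (ii) applies.

We have now written $1$ as a sum of $(mn)^{O(k)}$ product functions. Each comes with a column that is deficient wherever the function is nonzero.

\medskip\noindent{\bf Finding a player.} Multiply a term whose column is $\ell$ by (\ref{eq:interp}), using nodes indexed by $i\in[n]$ and
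\[
H_i=w_{i,\ell},\qquad a^j_i=w_{i,\ell}\,x^j_{\ell,i}.
\]
Deficiency is exactly the hypothesis of the lemma. Label each new term by its index $i$. Since $b_j<w_{i,\ell}$, its $j$th factor vanishes when $x^j_{\ell,i}=1$. The outcome is an identity
\[
1=\sum_{t=1}^S\prod_{j=1}^kh_{t,j}(\omega_j)\quad\text{on }\Omega_1\times\dots\times\Omega_k,\qquad S\le(mn)^{O(k)}.
\]
Let $L_j$ be the span of the vectors $(1,h_{1,j}(\omega),\dots,h_{S,j}(\omega))$ for $\omega\in\Omega_j$. Property (a) holds on these spanning vectors, and hence everywhere by multilinearity. The word built from $U$ gives property (b).

\medskip\noindent{\bf Computing the bases.} Read a word one symbol at a time, where a symbol is a bit or a carry. Call a function of the symbols $\sigma_1,\sigma_2,\dots$ \emph{narrow} if it equals $u^\top A_1(\sigma_1)A_2(\sigma_2)\cdots v$ for explicit vectors and matrices of dimension $(mn)^{O(1)}$.

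The indicator of $\Omega_j$ is narrow, as is the indicator of the $j$th side of each box, because a scan that stores $O(1)$ polynomially bounded integers computes it. Each Taylor coefficient used above is narrow, because it is obtained by multiplying one factor per symbol in $\F[Y]/(Y^n)$. A product of $O(1)$ narrow functions is narrow, by taking tensor products. Thus each $h_{t,j}$, extended by zero outside $\Omega_j$, is narrow.

The direct sum of these matrix products outputs the spanning vector of $L_j$ on a word of $\Omega_j$, and zero on other words. We maintain a basis for the span of its states after each symbol. To advance, apply the at most $n+1$ possible next matrices to the current basis and discard dependent vectors. Applying the output map to the last basis gives a spanning set for $L_j$, within the stated time.\qed

\section{The Main Results}\label{sec:main}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:upper}.}

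\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $f$ from Theorem~\ref{thm:struct}. We have $f(x)=[\sum_V\prod_{i\in V}x_i>0]$, where $V$ ranges over the minimal qualified sets, so $f$ is a PTF of constant degree. Part 1 follows from its formula.

Suppose $f$ has a strongly multiplicative scheme of size $s$. Choose a basis of each $V_i$. For each unqualified $U$, fix a witness $c^U$ and matrices $\mu^U_i$ of bilinear forms showing that $U$ is removable. Then
\begin{equation}\label{eq:three}
1=\sum_{i=1}^n\ \sum_{a,b\le\dim V_i}c^{U_1}_{i,a}\;c^{U_2}_{i,b}\;\mu^{U_3}_{i,a,b}.
\end{equation}
Each factor vanishes when $i$ belongs to its set. So (\ref{eq:three}) is a tiling of size at most $s^2$, and $s\ge2^{\Omega(n)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Fact~\ref{fact:ft} to $(w,\theta)$ with $B=n+k+1$. This preserves nonnegativity, the function $f$, and the inequality $k\theta<W$. It lets us take $m=O(n^3)$. Assume first that $|\F|>\max(m,n)$.

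Apply Theorem~\ref{thm:alg} with $\theta_1=\dots=\theta_k=\theta$ to obtain $L_1,\dots,L_k$. Apply it again, with two parties and thresholds $\theta$ and $W-\theta-1$, to obtain $L_1',L_2'$. View each space as a scheme in which coordinate $t$ goes to the player that labels it. Our scheme shares the same secret independently under $L_1',L_1,\dots,L_k$.

By (b), every unqualified set has a witness in each of these schemes, and hence in the combined one. If $U$ is qualified, then $w([n]\setminus U)\le W-\theta-1$, so the complement of $U$ has a witness $c'\in L_2'$. By (a), every $c\in L_1'$ satisfies $c_0=\sum_{t:\,i_t\in U}c_tc'_t$, so $U$ recovers the secret. For $k$-multiplicativity, apply (a) to the $L_j$-sharing of the $j$th secret, for $j=1,\dots,k$.

If $\F$ is smaller, build the scheme over an extension $\mathbb{K}$ of degree $O(\log n)$ and restrict the secret to $\F$. This is an $\F$-linear scheme with the same witnesses. Compose the forms $\mu_i$ with an $\F$-linear projection of $\mathbb{K}$ onto $\F$. The size grows by a factor $O(\log n)$.
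\end{proof}

\subsection{Optimality of Theorem~\ref{thm:upper}.}

We now prove Theorem~\ref{thm:boundary}. The following lemma is a reduction to three-way number partitioning in which each single part of a solution can be sampled without solving the instance. Its input is a system $\mathcal Q$ of quadratic equations over $\F_2$, each involving at most three variables. Solvability of such systems is $\mathsf{NP}$-complete, since they express NAND circuits.

\begin{lemma}\label{lem:zk}
From $\mathcal Q$ one can compute in polynomial time positive integer weights $w$ and efficient samplers for distributions $\mathcal D_1,\mathcal D_2,\mathcal D_3$ on sets of weight $W/3$, such that:
\begin{enumerate}
\item if $\mathcal Q$ has no solution, there is no partition of the players into three sets of weight $W/3$;
\item if $\mathcal Q$ has a solution, there is a random partition $(U_1,U_2,U_3)$ in which each $U_j$ is within total variation distance $1/10$ of $\mathcal D_j$.
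\end{enumerate}
\end{lemma}
\begin{proof}
Party indices are taken modulo $3$.

\smallskip\noindent{\bf Three views.} Replace the variable vector $u$ by $u^1+u^2+u^3$, and give $u^j$ color $j$. Every quadratic monomial misses a color. So each equation $q=0$ becomes $q^1+q^2+q^3=0$, where $q^j$ has no variable of color $j$. Add variables $t^j_q$ of color $j$, and let $\Psi_j$ consist of the equations
\[
q^j=t_q^{j+1}+t_q^{j+2}\qquad(q\in\mathcal Q),
\]
written as clauses of width at most $8$. Summing over $j$ shows that a common solution of $\Psi_1,\Psi_2,\Psi_3$ yields a solution of $\mathcal Q$.

A \emph{random view} of party $j$ is obtained by choosing $u^{j+1}$, $u^{j+2}$ and all $t^{j+1}_q$ uniformly, and solving $\Psi_j$ for the $t^{j+2}_q$. Suppose $u$ solves $\mathcal Q$. Choose $u^1,u^2,u^3$ uniformly with sum $u$. For each $q$ the three equations then have exactly two solutions $(t^1_q,t^2_q,t^3_q)$, which are complementary. Choose one uniformly and independently. The resulting common solution restricts to a random view for each party.

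\smallskip\noindent{\bf Counting constraints.} We impose constraints of the form ``party $j$ holds exactly $a_j$ players of $S$, for $j=1,2,3$,'' always with $a_1+a_2+a_3=|S|$. A \emph{pair of color $j$} consists of two new players, with the constraint that party $j$ holds neither and the other parties hold one each. Represent each variable of color $j$ by such a pair. The two ways of dividing the pair encode the two values of the variable.

Let $D$ be $80$ times the total number of clauses. For a clause of $\Psi_j$ of width $h$, define three sets:
\begin{itemize}
\item $I$, the $h$ players that party $j$ holds under the falsifying assignment;
\item $P$, a set of $D+h$ new players;
\item $P'$, the first members of $D+h-1$ new pairs of color $j$.
\end{itemize}
Require party $j$ to hold $h-1$ players of $I\cup P\cup P'$, and each other party to hold $D+h$. Party $j$ then cannot hold all of $I$. So a partition that obeys every counting constraint gives a common solution of the $\Psi_j$.

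\smallskip\noindent{\bf Weights.} Add flags $\pi_1,\pi_2,\pi_3$, let $n$ be the total number of players, and write weights in base $3n+1$. In one column the flags have digit $1$ and all other players have digit $0$. Each counting constraint has its own column. There the members of $S$ have digit $1$, the flag $\pi_j$ has digit $n-a_j$, and all other players have digit $0$. All weights are positive.

The column totals are $3$ and $3n$, so no subset sum produces a carry. Hence a set has weight $W/3$ if and only if it contains exactly one flag $\pi_j$ and meets all the counts of party $j$. This proves part 1.

\smallskip\noindent{\bf Samplers.} To sample $\mathcal D_j$, take $\pi_j$ and the players that encode a random view of party $j$. Then treat all clauses independently. For each clause, let $a$ be the number of players of $I$ already taken.
\begin{itemize}
\item If the clause belongs to $\Psi_j$, take a uniform subset of $P$ of size $h-1-a$.
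\item Otherwise choose $y\in\{1,\dots,D\}$ uniformly. Take a uniform subset of $P$ of size $y$, a uniform subset of $P'$ of size $D+h-a-y$, and the second members of the remaining pairs of $P'$.
\end{itemize}
All these sizes are feasible. The resulting set meets every count of party $j$, so it has weight $W/3$.

\smallskip\noindent{\bf The random partition.} If $\mathcal Q$ has a solution, divide the variable pairs according to the random common solution above. For a clause of $\Psi_j$, let $a,b,c$ be the numbers of players of $I$ held by parties $j,j+1,j+2$. Then $a+b+c=h$ and $a<h$. Choose $y\in\{1,\dots,D\}$ uniformly and put $y'=D+1+a-y$.

Split $P$ uniformly among the three parties into parts of sizes $h-1-a$, $y$ and $y'$. Split $P'$ uniformly between parties $j+1$ and $j+2$ into parts of sizes $D+h-b-y$ and $D+h-c-y'$. These sizes are nonnegative and have the correct sums. Give the second member of each pair to the other of these two parties.

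Conditioned on the common solution, each party's choices have the distribution used by its sampler, with one exception: $y'$ is uniform on $\{a+1,\dots,a+D\}$. This contributes at most $8/D$ per clause to the total variation distance, which proves part 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
We give a Merlin--Arthur protocol for the unsolvability of $\mathcal Q$. Merlin sends a finite field and a linear scheme of polynomial size on the players of Lemma~\ref{lem:zk}. Arthur samples one set from each $\mathcal D_j$ and accepts if all three are removable. Removability amounts to the solvability of two linear systems of polynomial size, since it suffices to check (\ref{eq:mult}) on pairs of basis vectors.

If $\mathcal Q$ has no solution, then $f(U)=[w(U)>W/3]$ is $Q_3$. Indeed, a cover by three unqualified sets would be a partition into sets of weight $W/3$. Merlin sends the assumed scheme for $f$, and Arthur always accepts.

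Suppose $\mathcal Q$ has a solution. In any scheme, three removable sets cannot cover the players, since every term of (\ref{eq:three}) would then vanish. So one part of the random partition is always nonremovable. For some $j$, a sample from $\mathcal D_j$ is therefore nonremovable with probability at least $1/3-1/10$. Sampling with fair coins changes this probability negligibly, and a constant number of repetitions gives the required soundness.

Hence $\mathsf{coNP}\subseteq\mathsf{MA}$, and the polynomial hierarchy collapses by \cite{BHZ}.
\end{proof}

\section{Applications}

\subsection{Perfectly secure weighted computation.}

Consider a synchronous network with private channels and broadcast. By \cite{CDM}, a strongly multiplicative scheme for $f$ gives a protocol for any arithmetic circuit that is perfectly secure against an active adversary corrupting an unqualified set. Its communication is polynomial in $n$ and in the sizes of the circuit and the scheme. Taking $k=3$ and $\theta=\lfloor(W-1)/3\rfloor$ in Theorem~\ref{thm:upper} gives the following.

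\begin{corollary}
For arbitrary weights, every arithmetic circuit $C$ over a fixed finite field can be evaluated with $\mathrm{poly}(n,|C|)$ communication and perfect security against an active adversary that holds less than a third of the total weight.
\end{corollary}

\subsection{Circuits of small threshold gates.}

Another route to secure computation recursively composes a four-party protocol along a circuit of $2$-out-of-$4$ threshold gates. The circuit has no constants, and it must reject all unqualified sets. By \cite[Theorem~6]{KP}, the least depth of such a circuit is within a constant factor of the deterministic communication complexity of the three-party game for $f$. The leaves of a $c$-bit protocol give a tiling of size at most $2^c$. Theorem~\ref{thm:struct} therefore implies the following.

\begin{corollary}
There are $Q_3$ functions with monotone formulas of size $O(n)$ for which every such circuit has depth $\Omega(n)$.
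\end{corollary}

\section{Conclusions and Open Problems}

Strong multiplication can be exponentially more expensive than linear secret sharing, already for PTFs of constant degree. For LTFs it has polynomial cost whenever the adversary holds less than a third of the weight, and conditionally this range cannot be enlarged to include its endpoint. Several questions remain.

\begin{itemize}
\item Theorem~\ref{thm:boundary} is conditional. Is there an unconditional superpolynomial lower bound for a $Q_3$ LTF?
\item The degree in Theorem~\ref{thm:main} is a large constant. Can it be $2$? A natural candidate is the function whose unqualified sets are the independent sets of a graph that is not $3$-colorable.
\item Theorem~\ref{thm:main} concerns linear schemes. Does perfectly secure computation for the same function require superpolynomial cost by every method?
\end{itemize}

\begin{thebibliography}{99}\small
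\bibitem{AR} M. Alekhnovich and A. Razborov. Lower bounds for polynomial calculus: non-binomial case. \emph{Proc. Steklov Inst. Math.} 242, 2003.
\bibitem{BIW} O. Barkol, Y. Ishai and E. Weinreb. On $d$-multiplicative secret sharing. \emph{J. Cryptology} 23, 2010.
\bibitem{BW} A. Beimel and E. Weinreb. Monotone circuits for monotone weighted threshold functions. \emph{Inf. Process. Lett.} 97, 2006.
\bibitem{BL} J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. \emph{CRYPTO}, 1988.
\bibitem{BGW} M. Ben-Or, S. Goldwasser and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. \emph{STOC}, 1988.
\bibitem{BCC} J. Blasiak, T. Church, H. Cohn, J. Grochow, E. Naslund, W. Sawin and C. Umans. On cap sets and the group-theoretic approach to matrix multiplication. \emph{Discrete Analysis}, 2017.
\bibitem{BHZ} R. Boppana, J. H{\aa}stad and S. Zachos. Does co-NP have short interactive proofs? \emph{Inf. Process. Lett.} 25, 1987.
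\bibitem{CDM} R. Cramer, I. Damg{\aa}rd and U. Maurer. General secure multi-party computation from any linear secret-sharing scheme. \emph{EUROCRYPT}, 2000.
\bibitem{CDG} R. Cramer, V. Daza, I. Gracia, J. Jim\'enez Urroz, G. Leander, J. Mart\'i-Farr\'e and C. Padr\'o. On codes, matroids and secure multi-party computation from linear secret sharing schemes. \emph{CRYPTO}, 2005.
\bibitem{DDFS} A. De, I. Diakonikolas, V. Feldman and R. Servedio. Nearly optimal solutions for the Chow Parameters Problem and low-weight approximation of halfspaces. arXiv:1206.0985, 2012.
\bibitem{dR} S. de Rezende, O. Meir, J. Nordstr\"om, T. Pitassi, R. Robere and M. Vinyals. Lifting with simple gadgets and applications to circuit and proof complexity. \emph{FOCS}, 2020.
\bibitem{FG24} O. Farr\`as and M. Guiot. Reducing the share size of weighted threshold secret sharing schemes via Chow parameters approximation. \emph{TCC}, 2024.
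\bibitem{FG25} O. Farr\`as and M. Guiot. Revisiting Beimel--Weinreb weighted threshold secret sharing schemes. IACR ePrint 2025/168.
\bibitem{FT} A. Frank and \'E. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica} 7, 1987.
\bibitem{Gal} A. G\'al. A characterization of span program size and improved lower bounds for monotone span programs. \emph{Comput. Complexity} 10, 2001.
\bibitem{GSW} A. Goel, S. Sasmal and M. Wang. Weighted cryptography with weight-independent complexity. IACR ePrint 2026/273.
\bibitem{GP} M. G\"o\"os and T. Pitassi. Communication lower bounds via critical block sensitivity. \emph{STOC}, 2014.
\bibitem{Has} J. H{\aa}stad. On the size of weights for threshold gates. \emph{SIAM J. Discrete Math.} 7, 1994.
\bibitem{HM} M. Hirt and U. Maurer. Player simulation and general adversary structures in perfect multiparty computation. \emph{J. Cryptology} 13, 2000.
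\bibitem{IKOS} Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Zero-knowledge from secure multiparty computation. \emph{STOC}, 2007.
\bibitem{KP} A. Kozachinskiy and V. Podolskii. Multiparty Karchmer--Wigderson games and threshold circuits. arXiv:2002.07444, 2020.
\bibitem{Mes} R. Meshulam. On the maximal rank in a subspace of matrices. \emph{Quart. J. Math.} 36, 1985.
\bibitem{PR} T. Pitassi and R. Robere. Lifting Nullstellensatz to monotone span programs over any field. \emph{STOC}, 2018.
\bibitem{Raz} A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. \emph{Combinatorica} 10, 1990.
\bibitem{Sha} A. Shamir. How to share a secret. \emph{Comm. ACM} 22, 1979.
\bibitem{Tao} T. Tao. A symmetric formulation of the Croot--Lev--Pach--Ellenberg--Gijswijt capset bound. Blog post, 2016.
\bibitem{ZLC} Z. Zhang, M. Liu, Y. M. Chee, S. Ling and H. Wang. Strongly multiplicative and $3$-multiplicative linear secret sharing schemes. \emph{ASIACRYPT}, 2008.
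\end{thebibliography}
\end{document}
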